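# ON THE PRICE OF LOCAL SMOOTHNESS ASSUMPTIONS IN ESTIMATING THE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a density on $\mathbf R^k$ have a nondegenerate peak with $p\ge3$ bounded derivatives on a ball of fixed radius about its mode. Outside the ball, suppose only that it stays at least $\delta$ below its maximum. We show that the mode can be estimated consistently, uniformly over such densities, if and only if $\delta n^{2/(k+4)}\to\infty$, however large $p$ may be. Were the same smoothness assumed everywhere, the critical gap would be $n^{-p/(2p+k)}$. The minimax rate for the height of the mode suffers the same loss when no gap is assumed. At the critical gap, the limiting minimax probability of locating the mode is found exactly. Maximizing a kernel density estimate is not optimal here. For nonnegative Lipschitz kernels of compact support, it requires a gap larger by a factor of order $(\log n)^{2/(k+4)}$ to come even within $n^{-1/(k+4)}\log n$ of the mode. This holds for every data-dependent bandwidth in the usual consistency range, and the constant obtained is sharp.

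*Key words and phrases.* Mode, kernel density estimates, separation, local smoothness, exact asymptotic minimax risk.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a density $f$ on $\mathbf R^k$ that has a unique maximizer $\theta$, its mode. Given a kernel $K$ and a bandwidth $h$, a *sample mode* is any maximizer of

$$\hat f_h(t)=\frac1{nh^k}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big).\tag{1.1}$$

Parzen [11] studied this estimate under global conditions on $f$. Romano [12] showed, for $k=1$, that smoothness is needed only near $\theta$. With three derivatives there, the sample mode converges at the rate $n^{-2/7}$, which is optimal in a local minimax sense. One global assumption remains in his theorems, the separation condition

$$\sup_{|x-\theta|>\varepsilon}f(x)<f(\theta)\quad\text{for every }\varepsilon>0.\tag{1.2}$$

Its uniform version, in Remark 3.3 of [12], keeps $f$ a fixed amount $\delta$ below $f(\theta)$ outside a neighborhood of $\theta$. We call $\delta$ the *gap*.

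Later work has determined the accuracy attainable at a separated peak. With $p$ derivatives, the minimax rate is

$$r_n=n^{-(p-1)/(2p+k)};$$

see Tsybakov [15], and Klemelä [10] for adaptation to $p$. Donoho and Liu [6] and Arias-Castro, Qiao and Zheng [1] replace smoothness by bounds on the decay of the peak. The class in [1] again has a fixed gap. Henneuse [9] finds thresholds for detecting local modes, which is a different question from deciding which of them is highest. These results leave the impression that nothing is lost by assuming smoothness only at the mode.

We show that there is a loss, and that it lies in the gap. Take $k=1$. A rival peak is under no obligation to be smooth, so it may be a parabola with its top cut off. Removing a cap of depth $\delta$ changes the density by order $\delta^{5/2}$ in squared $L_2$ norm. Hence the true peak cannot be reliably recognized unless $\delta\gg n^{-2/5}$, even if it is exactly quadratic. Our main result is that this example is asymptotically least favorable, down to the exact probability of error.

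Section 2 contains this result and compares local with global smoothness. Section 3 shows by how much the sample mode falls short. The proofs are in Section 4, and two lemmas on kernel estimates are in Section 5. We first record what happens to (1.2) when the density is held fixed.

**THEOREM 1.1.** (i) *For each integer $p\ge3$ there are estimates $T_n$ such that $T_n-\theta=O_P(r_n)$ for every upper semicontinuous density that has a unique mode $\theta$, is $p$ times continuously differentiable near $\theta$, and has a nonsingular Hessian at $\theta$.*

(ii) *No sequence of estimates converges in probability to the mode of every continuous density with a unique mode.*

REMARK. Thus (1.2) cannot be replaced by uniqueness in Romano's consistency theorem, whatever estimate is used. His rate of convergence does survive this replacement for continuous densities, provided the sample mode is given up (see Remark 3.2).

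## 2. Minimax results

Fix an integer $p\ge3$ and positive constants $\varepsilon,m,L$ and $b\le a$. Write $B(t,r)$ for an open ball, and put

$$w(y)=\int_{|x|<\varepsilon}\big(y-a|x|^2/2\big)\,dx.$$

We assume throughout that $m>a\varepsilon^2/2$ and $w(m)<1/2$. Both hold for small $\varepsilon$, and the second leaves room for two peaks. The assumption on the density is the following.

(A) The density $f$ has a unique mode $\theta$, with *height* $f(\theta)\ge m$. On $B(\theta,\varepsilon)$ it is $p$ times continuously differentiable, $-aI\le\nabla^2f\le-bI$, and its partial derivatives of orders $3,\dots,p$ are bounded in absolute value by $L$.

For $\delta\ge0$, let $\mathcal F(\delta)$ be the class of densities satisfying (A) and

$$f(x)\le f(\theta)-\delta\quad\text{for }|x-\theta|\ge\varepsilon.$$

A peak of height $y$ has mass at least $w(y)$, so the height lies in the compact interval $J=\{y\ge m:w(y)\le1\}$. Let $N(y)=\lfloor1/w(y)\rfloor$. The *cap* of depth $\delta$ is $\gamma(x)=(\delta-a|x|^2/2)_+$. If $v_k$ is the volume of the unit ball, then

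$$\int\gamma^2=\kappa\,\delta^{(k+4)/2},\qquad\kappa=\frac{8v_k(2/a)^{k/2}}{(k+2)(k+4)}.$$

Finally, with $\Phi$ the standard normal c.d.f., put

$$\Psi_N(\mu)=\int\Phi(z+\mu)^{N-1}\,d\Phi(z).$$

**THEOREM 2.1.** *Suppose $n\delta_n^{(k+4)/2}\to\tau\in(0,\infty)$. Let $\lambda_n\le\varepsilon$ and $\lambda_n/r_n\to\infty$, and set $\pi(y)=\Psi_{N(y)}\big(\sqrt{\kappa\tau/y}\big)$. Then*

$$\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{f\in\mathcal F(\delta_n)}P_f\{|T_n-\theta|<\lambda_n\}=\inf_{y\in J}\pi(y)<1,\tag{2.1}$$

*where the supremum is over all estimates. More precisely:*

(i) *For each $y\in J$, if the infimum is restricted to densities of height $y$, the upper limit in (2.1) is at most $\pi(y)$.*

(ii) *There are estimates $T_n$, depending only on $p,\varepsilon,a$ and $\delta_n$, such that*

$$\liminf_{n\to\infty}P_{f_n}\{|T_n-\theta_n|<\lambda_n\}\ge\pi(y)$$

*whenever $f_n\in\mathcal F(\delta_n)$ has mode $\theta_n$ and $f_n(\theta_n)\to y$.*

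REMARK 2.1. The limit does not involve $p$, $L$ or $b$. It is also the same whether one asks for accuracy $\varepsilon$ or for nearly the optimal accuracy $r_n$. The function $\Psi_N$ is the probability of correct selection in Bechhofer's problem [2] of choosing the largest of $N$ normal means.

For comparison with global smoothness, let $q\ge2$ be an integer. Let $\mathcal F_q(\delta)$ consist of those $f\in\mathcal F(\delta)$ that are $q$ times continuously differentiable on all of $\mathbf R^k$, with partial derivatives of order $q$ bounded by a constant $L'$.

**THEOREM 2.2.** *Let either $\mathcal G=\mathcal F$ and $q=2$, or $\mathcal G=\mathcal F_q$ with $q\ge2$ and $L'$ sufficiently large. Put $s_n=n^{-q/(2q+k)}$.*

(i) *There are estimates $T_n$ and $U_n$, depending only on $p$ and $q$, such that $U_n-f(\theta)=O_P(s_n)$ uniformly over $\mathcal G(0)$, and $T_n-\theta=O_P(r_n)$ uniformly over $\mathcal G(\delta_n)$ whenever $\delta_n/s_n\to\infty$.*

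(ii) *For every $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{f\in\mathcal G(cs_n)}P_f\{|T_n-\theta|\ge\varepsilon\}>0,$$

$$\liminf_{n\to\infty}\ \inf_{U_n}\sup_{f\in\mathcal G(cs_n)}P_f\{|U_n-f(\theta)|\ge cs_n/2\}>0.$$

REMARK 2.2. The critical gap, and the minimax rate for the height when no gap is assumed, are therefore set by the smoothness of $f$ *away from* its mode. Both are $n^{-p/(2p+k)}$ if $p$ derivatives are assumed everywhere. Both are $n^{-2/(k+4)}$ if those derivatives are assumed only near $\theta$. The rates for $\mathcal F_q$ are the usual ones for the size of a maximum (see [3] for regression) and are included for the comparison.

**Discussion.** The estimates first list candidate peaks, then select one, and then refine its location. For $s\ge1$, fix a $C^\infty$ kernel $K_s$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s$. Take $K_1$ to be a symmetric probability density. Ties are broken lexicographically, and an estimate is set to zero if there is no candidate.

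2.1. *Candidates.* Let $\tilde f$ be the kernel estimate from the first $n_1=\lfloor n/\log n\rfloor$ observations, with kernel $K_1$ and bandwidth $g=n^{-1/(2k+6)}$. A *summit* is a critical point of $\tilde f$ with negative definite Hessian. Its *hill* is the largest open ball centered there on which $\nabla^2\tilde f$ is negative definite. Its *weight* is the integral of $\tilde f$ over the hill.

Distinct hills are disjoint. Otherwise $\tilde f$ would be strictly concave on the segment joining the two summits, with zero derivative at both ends. Keep the summits $t_j$ whose weights $W_j$ are at least $1/n$. Then

$$\sum_jW_j\le1.\tag{2.2}$$

This inequality limits the number of serious rivals without any smoothness away from $\theta$.

2.2. *Selection.* For Theorem 2.1, call $t_j$ *eligible* if $W_j\ge w(\sup\tilde f)-1/\log n$. With $\gamma$ the cap of depth $\delta_n$, select the eligible summit that maximizes

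$$\sum_{i>n_1}\gamma(X_i-t_j).\tag{2.3}$$

For Theorem 2.2, let $\bar f$ be the kernel estimate from the last $n_2=n-n_1$ observations, with kernel $K_{q-1}$ and bandwidth $h=n^{-1/(2q+k)}$. Put

$$Y_j=\max_{|t-t_j|\le h}\bar f(t),\qquad U_n=\max_j\big(Y_j-s_n/W_j\big),\tag{2.4}$$

and select the summit attaining the last maximum.

2.3. *Refinement.* Let $\hat f$ be (1.1) with kernel $K_{p-2}$ and bandwidth $h_p=n^{-1/(2p+k)}$. Let $R(t)$ maximize $\hat f$ on the closed ball of radius $h_p$ about $t$. In both theorems, $T_n$ is the value of $R$ at the selected summit.

2.4. *Related ideas.* Finding candidate modes on part of the sample follows Genovese et al. [8]. The penalty in (2.4) is in the spirit of Dümbgen and Spokoiny [7]. The score (2.3) is a multiple of an Epanechnikov kernel estimate, whose minimax property among linear estimates of a density at a point goes back to Sacks and Ylvisaker [13]. Reading the kernel off a least favorable perturbation is the method of Donoho and Liu [6]. Here it yields a rule that is asymptotically minimax among all procedures, for every $p\ge3$.

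## 3. The gap required by the sample mode

The sample mode lets every point compete with $\theta$. A plateau just below $f(\theta)$ then supplies about $h^{-k}$ nearly independent rivals. The next theorem shows that no choice of bandwidth in the usual range overcomes this. Let

$$\rho_n=n^{-1/(k+4)}\log n,$$

which is much larger than $r_n$. The assumption on the kernel and bandwidths is as follows.

(B) The kernel $K$ is a Lipschitz probability density of compact support. The bandwidth range $\mathcal H_n=[\underline h_n,\bar h_n]$ is nonrandom, with $\bar h_n\to0$ and $n\underline h_n^k/\log n\to\infty$.

**THEOREM 3.1.** *Fix $y\ge m$ with $w(y)<1$, and let $\delta_n>0$. Suppose that $\mu_n^2=\kappa n\delta_n^{(k+4)/2}/y$ satisfies $\mu_n^2/\log n\to\beta\in[0,\infty)$.*

(i) *If $\beta<2k/(k+4)$, there are $f_n\in\mathcal F(\delta_n)$, for large $n$, with height $y$ and mode $0$ such that, for every $K$ and $\mathcal H_n$ satisfying* (B),

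$$P_{f_n}\{\text{for some }h\in\mathcal H_n,\ \hat f_h\text{ has a maximizer }t\text{ with }|t|\le\rho_n\}\to0.$$

(ii) *If $\beta>2k/(k+4)$, take $K(z)\propto(1-|z|^2)_+$ and $h=(2\delta_n/a)^{1/2}$. Then every maximizer of $\hat f_h$ is within $\rho_n$ of $\theta$ with probability tending to one, uniformly over the densities of height $y$ in $\mathcal F(\delta_n)$.*

REMARK 3.1. Part (i) covers the random bandwidths of Theorem 1.1 in [12], and even bandwidths chosen with knowledge of $\theta$. When

$$n^{-2/(k+4)}\ll\delta_n\ll(\log n/n)^{2/(k+4)},$$

all of them fail, while the estimate of Theorem 2.2 attains the rate $r_n$.

REMARK 3.2. At the usual optimal bandwidth $h\asymp n^{-1/(k+6)}$, the loss is a power of $n$. Case 1 of the proof shows that the sample mode then misses $\theta$ by $\varepsilon/2$ as soon as $\delta_n=o(h^2)$. For $k=1$ this means $\delta_n=o(n^{-2/7})$.

The same comparison gives inconsistency at a single density covered by Theorem 1.1(i). Take a continuous density with a parabolic peak of height $y$ and with plateaus of heights $y(1-2^{-j})$ on balls of volume proportional to $j^{-2}$ receding to infinity. Then compare the peak with the center of plateau $j=\lceil\log_2n\rceil$.

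## 4. Proofs

Uniform statements are proved along an arbitrary sequence $f=f_n$ from the class concerned, with modes $\theta=\theta_n$ and heights $y_n$. Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. For $f\in\mathcal F(\delta)$, Taylor's theorem gives

$$f(x)\ge y_n-a|x-\theta|^2/2\quad\text{if }|x-\theta|<\varepsilon,\tag{4.1}$$

$$f(x)\le y_n-\min(\delta,b\varepsilon^2/8)\quad\text{if }|x-\theta|\ge\varepsilon/2.\tag{4.2}$$

We first show that only the selection step can go wrong.

**PROPOSITION 4.1.** *Let $f_n\in\mathcal F(0)$. There are events $E_n$, determined by $X_1,\dots,X_{n_1}$ and of probability tending to one, on which there is a summit $t_*$ whose hill contains $B(\theta,\varepsilon-2g)$ and*

$$|t_*-\theta|\le g^2\log n,\qquad W_*\ge w(y_n)-Cg,\qquad|\sup\tilde f-y_n|\le Cg.$$

*Moreover, $R(t_*)-\theta=O_P(r_n)$.*

PROOF. We use the following fact twice. If $\nabla^2F\le-bI/2$ on $B(\theta,r)$ and $4|\nabla F(\theta)|/b<r$, then $F$ has a unique maximizer in that ball, within $4|\nabla F(\theta)|/b$ of $\theta$. Indeed, $F(x)<F(\theta)$ at all greater distances.

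Since $n^{-1/2}=g^{k+3}$, Lemma 5.1 shows that the derivatives of order $j$ of $\tilde f-E\tilde f$ are $O_P(g^{3-j}\sqrt{\log n})$, uniformly on $\mathbf R^k$. Because $K_1$ is a symmetric density, $E\tilde f\le y_n$ everywhere and $|\nabla E\tilde f(\theta)|\le Cg^2$. For the same reason, on $B(\theta,\varepsilon-g)$,

$$\nabla^2E\tilde f\le-bI,\qquad|E\tilde f-f|\le Cg^2.$$

The fact above now gives, with probability tending to one, a summit $t_*$ within $g^2\log n$ of $\theta$. Its hill contains $B(t_*,\varepsilon-g-|t_*-\theta|)$ and hence $B(\theta,\varepsilon-2g)$. The bounds on $W_*$ and $\sup\tilde f$ follow, the first by (4.1).

For the refinement, $\nabla^2E\hat f=\nabla^2f(\theta)+O(h_p)$ on $B(\theta,2h_p)$, and $nh_p^{k+4}\to\infty$. By Lemma 5.1, $\nabla^2\hat f\le-bI/2$ on this ball with probability tending to one. Also,

$$|\nabla\hat f(\theta)|=O_P\big(h_p^{p-1}+(nh_p^{k+2})^{-1/2}\big)=O_P(r_n).$$

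The maximizer of $\hat f$ on this ball is therefore $\theta+O_P(r_n)$. Both $r_n$ and $g^2\log n=n^{-1/(k+3)}\log n$ are $o(h_p)$, so this maximizer equals $R(t_*)$ with probability tending to one. □

Summits other than $t_*$ will be called *rivals*. On $E_n$ they lie outside $B(\theta,\varepsilon-2g)$.

PROOF OF THEOREM 2.1. Write $\delta=\delta_n$, $N=N(y)$ and $\mu=\sqrt{\kappa\tau/y}$. Note that

$$n\int\gamma^2\to\kappa\tau,\qquad n\delta\int\gamma=O(1),\qquad n\Big(\int\gamma\Big)^2\to0.\tag{4.3}$$

(i) We may assume $N\ge2$. Take disjoint balls $B(x_j,\varepsilon)$, $1\le j\le N$, and define

$$G(x)=\min\{y-a|x-x_j|^2/2,\ y-\delta\}\quad\text{on }B(x_j,\varepsilon).$$

Let $G=y/2$ on a further set, and $G=0$ elsewhere. Since $Nw(y)\le1$, the measure of this set can be chosen so that $\int G=1-\int\gamma$. Then

$$f_j=G+\gamma(\cdot-x_j)$$

is a density equal to $y-a|x-x_j|^2/2$ on $B(x_j,\varepsilon)$. It belongs to $\mathcal F(\delta)$ and has mode $x_j$ and height $y$.

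The likelihood of $f_j$ is $e^{\Lambda_j}\prod_iG(X_i)$, where

$$\Lambda_j=\sum_{i=1}^n l(X_i-x_j),\qquad l=\log\Big(1+\frac\gamma{y-\delta}\Big)=(1+o(1))\frac\gamma y.$$

The events $\{|T_n-x_j|<\varepsilon\}$ are disjoint, and maximum likelihood is the Bayes rule for a uniform prior on $j$. By symmetry,

$$\min_jP_{f_j}\{|T_n-x_j|<\varepsilon\}\le P_{f_1}\{\Lambda_1\ge\Lambda_j\text{ for all }j\}.\tag{4.4}$$

Under $f_1$, (4.3) shows that the covariance matrix of $(\Lambda_j)$ tends to $\mu^2I$, and that

$$E(\Lambda_1-\Lambda_j)=n\int\gamma\,l\to\mu^2\qquad(j\ne1).$$

The summands are uniformly $O(\delta)$. By the Lindeberg theorem, the right side of (4.4) tends to $\Psi_N(\mu)$.

(ii) On $E_n$ the summit $t_*$ is eligible, and every eligible summit has weight at least $w(y)-o(1)$. Since $(N+1)w(y)>1$, (2.2) leaves at most $N-1$ eligible rivals.

Condition on any sequence of values of $(X_1,\dots,X_{n_1})$ in $E_n$. By Proposition 4.1, it suffices to show that the conditional probability of selecting $t_*$ has lower limit at least $\Psi_N(\mu)$. Put $\sigma^2=n_2y\int\gamma^2$, which tends to $\kappa\tau y$, and

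$$V_j=\frac1\sigma\Big\{\sum_{i>n_1}\gamma(X_i-t_j)-n_2(y_n-\delta)\int\gamma\Big\}.$$

By (4.1), the symmetry of $\gamma$ and the bound $|t_*-\theta|^2=o(\delta)$,

$$EV_*\ge\frac{n_2}\sigma\int\gamma(x)\Big(\delta-\frac a2|x|^2-\frac a2|t_*-\theta|^2\Big)dx\to\mu.$$

Also $\operatorname{Var}V_*\to1$. For a rival, $EV_j=-d_j$, where by (4.2) the integrand in

$$d_j=\frac{n_2}\sigma\int\gamma(x-t_j)\{y_n-\delta-f(x)\}\,dx$$

is nonnegative. Since $\gamma\le\delta$, (4.3) gives

$$1-\delta d_j/\sigma-o(1)\le\operatorname{Var}V_j\le1+o(1).$$

It also shows that covariances between rivals are at least $-o(1)$, and that $\operatorname{Cov}(V_*,V_j)\to0$, the two supports being disjoint.

Any subsequence has a further subsequence along which the number of eligible rivals is constant, the covariances converge, and each $d_j$ converges in $[0,\infty]$. A rival with $d_j\to\infty$ beats $t_*$ with probability tending to zero. The centered scores of $t_*$ and the remaining rivals converge, by the Lindeberg theorem, to jointly normal variables $Z_*,Z_j$ of unit variance. The $Z_j$ are nonnegatively correlated and are independent of $Z_*$.

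For such variables, Slepian's inequality [14] states that $P\{\max_jZ_j<z\}\ge\prod_jP\{Z_j<z\}$. The lower limit of the probability of selecting $t_*$ is thus at least

$$P\{\max_jZ_j<Z_*+\mu\}\ge E\,\Phi(Z_*+\mu)^{N-1}=\Psi_N(\mu).$$

This proves (ii).

The equality in (2.1) follows from (i), (ii) and the compactness of $J$. The limit is less than one because $N(m)\ge2$. □

PROOF OF THEOREM 2.2. (i) Work on $E_n$, conditionally on the first $n_1$ observations. Here $s_n=h^q=(nh^k)^{-1/2}$ and $|t_*-\theta|\le h$. Let $u_j=\sup\{f(x):|x-t_j|\le2h\}$. Then

$$E\bar f(t)\le u_j+Cs_n\quad\text{for }|t-t_j|\le h,\qquad E\bar f(\theta)\ge y_n-Cs_n.$$

For $q=2$ these bounds use only (4.1) and the fact that $K_1$ is a density. For $q>2$ they follow from Taylor's theorem. By Lemma 5.1, there are variables $\zeta_j\ge0$ with $E\zeta_j^2\le C$ such that

$$Y_j\le u_j+s_n\zeta_j,\qquad Y_*\ge y_n-s_n\zeta_*.$$

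Since $W_*\ge w(m)/2$, Chebyshev's inequality gives, for $\lambda\ge4/w(m)$,

$$P\{Y_*-s_n/W_*\le y_n-\lambda s_n\}\le C/\lambda^2.\tag{4.5}$$

In the other direction, $u_j\le y_n$ and (2.2) give

$$P\{U_n>y_n+\lambda s_n\}\le\sum_j\frac C{(\lambda+1/W_j)^2}\le\sum_j\frac{CW_j}{4\lambda}\le\frac C{4\lambda}.$$

This proves the assertion about $U_n$.

For $T_n$ we need only the following property.

(S) For each $\eta>0$ there are numbers $A_n\to\infty$ such that, with probability tending to one, every rival with $W_j>\eta$ has $u_j\le y_n-A_ns_n$.

When $\delta_n/s_n\to\infty$, (S) follows from (4.2). Now a rival's penalized score reaches $y_n-\lambda s_n$ only if

$$\zeta_j\ge1/W_j+(y_n-u_j)/s_n-\lambda.$$

Take $\eta=1/(2\lambda)$. For the rivals with $W_j\le\eta$, these events have total probability at most

$$\sum_{W_j\le\eta}4CW_j^2\le2C/\lambda.$$

There are at most $2\lambda$ other rivals. On the event in (S), they contribute at most $2\lambda C/(A_n-\lambda)^2\to0$. Combine this with (4.5), and let $n\to\infty$ and then $\lambda\to\infty$. It follows that $t_*$ is selected with probability tending to one, and Proposition 4.1 applies.

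(ii) Since $\mathcal F_2(\delta)\subset\mathcal F(\delta)$, it suffices to treat $\mathcal F_q$. Let $\delta=cs_n$ and

$$G_y(x)=(y-a|x|^2/2)\,\omega(x).$$

Here $\omega$ is smooth, takes values in $[0,1]$ and equals one on $B(0,\varepsilon)$. Its support is a ball so little larger that $G_m\ge0$ and $\int G_m<1/2$. Let $\varphi\le m/2$ be a smooth density of compact support, positive at a point $x_3$. Choose $x_1,x_2$ so that the three terms of

$$f_1=G_m(\cdot-x_1)+G_{m+\delta}(\cdot-x_2)+\alpha\varphi$$

have disjoint supports. The normalizing constant $\alpha$ tends to $1-2\int G_m\in(0,1)$.

Let $\psi$ be smooth and compactly supported, with values in $[0,1]$, and equal to one on the unit ball. With $\ell=2a^{-1/2}\delta^{1/q}$, put

$$f_0(x)=f_1(x)-2\delta\,\psi\Big(\frac{x-x_2}\ell\Big)+2\delta\,\psi\Big(\frac{x-x_3}\ell\Big).$$

This is a density. Since $a\ell^2/2\ge2\delta$, it is at most $m-\delta$ on the second peak. The derivatives of order $q$ of $f_0$ and $f_1$ are bounded independently of $\delta$.

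Thus both densities belong to $\mathcal F_q(\delta)$ if $L'$ is large enough. Their modes are $x_1$ and $x_2$, at least $2\varepsilon$ apart, and their heights are $m$ and $m+\delta$. Finally,

$$\int\frac{(f_0-f_1)^2}{f_1}\le C\delta^{2+k/q}=O(1/n).$$

So the $\chi^2$ divergence between the product measures is bounded by some $A<\infty$. Every test between them then has an error probability of at least $e^{-A}/4$ ([16], Theorem 2.2). Both assertions follow. □

PROOF OF THEOREM 1.1. (i) The density satisfies (A) for suitable constants. Use the estimate of Theorem 2.2 with $q=2$, which does not depend on those constants. Only (S) needs to be checked.

On a hill $B(t,r)$ of weight $W$, the function $\tilde f$ is concave and nonnegative, with maximum at $t$. Hence $\tilde f\ge\tilde f(t)/2$ on $B(t,r/2)$. At least half of this smaller ball lies in $\{|x|\ge|t|\}$, so

$$W\le2^{k+2}\int_{|x|\ge|t|}\tilde f(x)\,dx.$$

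Given $\eta$, the law of large numbers now yields $D<\infty$ such that, with probability tending to one, all summits of weight above $\eta$ lie in $B(0,D)$. On the compact set $\{|x|\le D+1,\ |x-\theta|\ge\varepsilon/2\}$, the upper semicontinuous function $f$ attains its supremum, which is less than $f(\theta)$. This gives (S).

(ii) Suppose $T_n$ were such a sequence. Let $\Delta(x)=(1-|x|)_+$ and let $e$ be a unit vector. For numbers $\ell_1=1$ and $0<\ell_{i+1}\le\ell_i/2$, and for $1\le j\le\infty$, let $f_j$ be the density proportional to

$$\sum_{i\le j}\Big\{2^{-i}\Delta\Big(\frac x{\ell_i}\Big)+(1-2^{-i-1})\,\Delta\Big(\frac{x-3ie}{\ell_i}\Big)\Big\}.$$

All these densities are continuous. For finite $j$ the unique mode is $3je$, while $f_\infty$ has the unique mode $0$. Moreover, $\int|f_j-f_\infty|\le C\ell_{j+1}$, with $C$ depending only on $k$.

Having chosen $\ell_1,\dots,\ell_j$, take a sample size $\nu_j\ge j$ with $P_{f_j}\{|T_{\nu_j}|>1\}>3/4$. Then take $\ell_{j+1}$ so small that $C\nu_j\ell_{j+1}<1/4$. It follows that $P_{f_\infty}\{|T_{\nu_j}|>1\}>1/2$ for every $j$, a contradiction. □

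PROOF OF THEOREM 3.1. By rescaling, assume $K$ is supported in the unit ball. Write $\delta=\delta_n$ and

$$\sigma_h^2=\frac{y\int K^2}{nh^k},\qquad Z_h(t)=\frac{\hat f_h(t)-E\hat f_h(t)}{\sigma_h}.\tag{4.6}$$

(i) Enlarging $\mathcal H_n$ if necessary, assume it contains $\rho_n$. Let $f=y-a|x|^2/2$ on $B(0,\varepsilon)$. Let $f=y-\delta$ on a disjoint cube with fixed center and volume $(1-w(y))/(y-\delta)$, and let $f=0$ elsewhere. Then $f\in\mathcal F(\delta)$ and $f\le y-\delta+\gamma$.

On a fixed smaller concentric cube $Q$, we have $E\hat f_h=y-\delta$ for all $h\in\mathcal H_n$. We compare $\hat f_h$ near the origin with its supremum on $Q$. All estimates below are uniform in $h$.

*Case 1: $h\ge\rho_n$.* For $|t|\le\varepsilon/2$,

$$E\hat f_h(t)=y-\frac a2\int|t-hz|^2K(z)\,dz\le y-ch^2.$$

By Lemma 5.2(i), $\hat f_h-E\hat f_h=O_P(\sigma_h\sqrt{\log n})=o_P(h^2)$ on bounded sets. Also $\delta=o(h^2)$. Thus, with probability tending to one, no such $h$ gives a maximizer with $|t|\le\varepsilon/2$.

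For the remaining cases, put $S_h(t)=(\hat f_h(t)-y+\delta)/\sigma_h$. By the Cauchy–Schwarz inequality,

$$E\hat f_h(t)-y+\delta\le h^{-k/2}\|K\|_2\|\gamma\|_2=\sigma_h\mu_n.$$

The left side is also at most $\delta$. So, for $h\le\rho_n$, Lemma 5.2 gives

$$\sup_{|t|\le\rho_n}S_h(t)\le\min(\mu_n,\delta/\sigma_h)+\sqrt{2k\log(\rho_n/h)}+o_P(\sqrt{\log n}),\tag{4.7}$$

$$\sup_{t\in Q}S_h(t)\ge\sqrt{2k\log(1/h)}-o_P(\sqrt{\log n}).\tag{4.8}$$

*Case 2: $\rho_n/(\log n)^2\le h\le\rho_n$.* After division by $\sqrt{\log n}$, the right side of (4.7) is at most $\sqrt\beta+o_P(1)$. That of (4.8) is $\sqrt{2k/(k+4)}+o_P(1)$, which is larger with probability tending to one.

*Case 3: $h<\rho_n/(\log n)^2$.* Now $\delta^2/\sigma_h^2\le C(\log n)^{4/(k+4)-k}\to0$. Since $k\log(1/h)\le\log n$,

$$\sqrt{2k\log(1/h)}-\sqrt{2k\log(\rho_n/h)}\ge\frac{k\log(1/\rho_n)}{\sqrt{2\log n}}\ge c\sqrt{\log n}.$$

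Again (4.8) exceeds (4.7) with probability tending to one. This proves (i).

(ii) Here $h^{-k}K(\cdot/h)=\gamma/\int\gamma$. By (4.1),

$$E\hat f_h(\theta)-y+\delta\ge\int\gamma^2\Big/\int\gamma=\sigma_h\mu_n,$$

and $Z_h(\theta)=O_P(1)$. For $|t-\theta|>\rho_n$ we have $E\hat f_h(t)\le y-\delta$, because $b(\rho_n-h)^2/2\ge\delta$.

Tile $\mathbf R^k$ by cubes $S$ of side $h$. Let $\nu_S$ be the probability of the concentric cube of side $3h$, so that $\sum_S\nu_S=3^k$. Let $D_n$ be the union of the $O(h^{-k})$ cubes with $\nu_S\ge ch^k$.

On any other cube, $\hat f_h$ can reach $y/2$ only if the enlarged cube contains at least $M=\lceil ynh^k/(2\sup K)\rceil$ observations. For small $c$, the total probability of this is at most

$$\sum_{S:\,\nu_S<ch^k}(en\nu_S/M)^M\le Cn2^{-M}\to0.$$

On $D_n$, Lemma 5.2(i) gives

$$\sup Z_h\le\big\{\sqrt{2k/(k+4)}+o_P(1)\big\}\sqrt{\log n}.$$

Since $\beta>2k/(k+4)$, it follows that $\hat f_h(\theta)>\sup_{|t-\theta|>\rho_n}\hat f_h(t)$ with probability tending to one. □

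## 5. Appendix

Both lemmas are of a standard kind. For a fixed density, sharp uniform-in-bandwidth laws like Lemma 5.2 are given by Deheuvels and Ouadah [4]. Proofs are included because our densities and index sets vary with $n$.

**LEMMA 5.1.** *Let $K$ be $C^\infty$ with compact support, and let $v$ be a partial derivative of order $j\ge0$ of $\hat f_h-E\hat f_h$. Then, for any $t_0$,*

$$E\sup_{\mathbf R^k}v^2\le\frac C{nh^{2k+2j}},\qquad E\sup_{B(t_0,2h)}v^2\le\frac{C\sup f}{nh^{k+2j}},$$

*where $C$ depends only on $K$, $k$ and $j$.*

PROOF. For $U=\mathbf R^k$ or $U=B(t_0,2h)$, the Sobolev inequality, rescaled by $h$, gives

$$\sup_Uv^2\le C\sum_{|\alpha|\le k}h^{2|\alpha|-k}\int_U(\partial^\alpha v)^2.$$

With $K^*$ the corresponding derivative of $K$,

$$E\{\partial^\alpha v(t)\}^2\le n^{-1}h^{-k-2j-2|\alpha|}\int K^*(z)^2f(t-hz)\,dz.$$

Integrate over $t\in U$. □

**LEMMA 5.2.** *Assume* (B), *with $K$ supported in the unit ball. Let $f=f_n\le y$, and define $Z_h$ by* (4.6).

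(i) *Let $\bar h_n\le\ell_n\le1$. Suppose that, for each $h\in\mathcal H_n$, the nonrandom set $D_n$ is covered by at most $C(\ell_n/h)^k$ cubes of side $h$. Then, uniformly in $h\in\mathcal H_n$,*

$$\sup_{D_n}|Z_h|\le\sqrt{2k\log(\ell_n/h)}+o_P(\sqrt{\log n}).$$

(ii) *Suppose $\bar h_n\le\rho_n$ and $f=y-\delta_n$ on a fixed neighborhood of a fixed closed cube $Q$, where $\delta_n\to0$. Then, uniformly in $h\in\mathcal H_n$,*

$$\sup_QZ_h\ge\sqrt{2k\log(1/h)}-o_P(\sqrt{\log n}).$$

PROOF. *Step 1. Reduction to a grid.* Cover $\mathcal H_n$ by $O(\log n)$ intervals $[h_0,2h_0]$ with $h_0\in\mathcal H_n$. For each, cover $D_n$ (or $Q$) by cubes of side $h_0$. This gives $O(n\log n)$ boxes of pairs $(t,h)$. Identify each box with $[0,1]^{k+1}$ and write $Z(u)$ for the process on it.

The difference $Z(u)-Z(u')$ is a sum of independent centered terms. Since $K$ is Lipschitz and $nh_0^k\ge\log n$, these terms are bounded by $C|u-u'|/\sqrt{\log n}$ and have total variance at most $C|u-u'|^2$. For large $C'$ and every $i\ge1$, Bernstein's inequality gives

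$$P\{|Z(u)-Z(u')|>C'i\,|u-u'|\sqrt{\log n}\}\le2n^{-3i}.$$

Apply this to neighboring points of the grid of mesh $2^{-i}$, for all $i$ and all boxes. The exceptional probabilities sum to $o(1)$. By chaining, with probability tending to one,

$$|Z(u)-Z(u')|\le Ci\,2^{-i}\sqrt{\log n}$$

whenever $u,u'$ lie in the same box and $\|u-u'\|_\infty\le2^{-i}$. It is therefore enough, for each fixed $i$, to prove (i) at the grid points and (ii) at the grid bandwidths.

*Step 2. Proof of* (i). Each $Z_h(t)$ has variance at most one and summands that are uniformly $o(1/\sqrt{\log n})$. Bernstein's inequality gives

$$P\{|Z_h(t)|>x\}\le2\exp\{-(1-o(1))x^2/2\}\quad\text{for }x=O(\sqrt{\log n}).$$

For each $h_0$ there are $O((\ell_n/h_0)^k)$ grid points. Fix $\eta>0$ and take $x=\sqrt{2k\log(\ell_n/h_0)}+\eta\sqrt{\log n}$. The union bound over all points and all $h_0$ is at most $n^{-\eta^2/2+o(1)}$. Replacing $h_0$ by $h$ changes $x$ by $O(1)$.

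*Step 3. Proof of* (ii). For each of the $O(\log n)$ grid bandwidths $h$, choose at least $ch^{-k}$ points of $Q$ more than $2h$ apart. Replace the sample size by an independent Poisson variable of mean $n$, keeping the centering and scaling of $Z_h$. The values of $Z_h$ at these points are then i.i.d., and

$$\log Ee^{\lambda Z_h(t)}=(1+o(1))\lambda^2/2\quad\text{for }|\lambda|=O(\sqrt{\log n}),$$

uniformly in $h$. The Gärtner–Ellis theorem, applied along any sequence of these bandwidths, gives

$$P\{Z_h(t)>x\}=\exp\{-(1+o(1))x^2/2\}\quad\text{for }x\asymp\sqrt{\log n}.$$

Fix $\eta\in(0,1)$. Since $\log(1/h)\asymp\log n$, the probability that none of the values exceeds $(1-\eta)\sqrt{2k\log(1/h)}$ is at most $\exp(-n^{c'})$ for some $c'>0$. Conditioning on the Poisson variable being $n$ multiplies this bound by $O(\sqrt n)$. A union bound over the grid bandwidths completes the proof. □
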